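\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\def\bfx{{\mathbf x}}
\def\bfz{{\mathbf z}}
\def\cF{{\mathcal F}}
\def\cW{{\mathcal W}}

\title{Sparse Recovery with Graph Constraints:\\ Short Proofs by Complements and Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the bounds of Wang, Xu, Mallada and Tang on the number of sums over connected subgraphs needed to identify a $k$-sparse real vector on a graph with $n$ nodes. Measuring complements removes the need to measure hubs, and reducing modulo $2$ removes the need for any theorem from compressed sensing. For a graph with an $r$-partition, the overhead falls from $r$ measurements to one. The parity argument also shows that $O(R\log n+k\log(n/k))$ measurements suffice on every connected graph of radius $R$, where the earlier bound was $O(Rk\log(n/k))$.
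\end{abstract}

\section{Introduction}\label{sec:intro}

The operator of a large network can often observe the total delay or loss over a connected group of components more easily than the value at each one. When only a few components are congested, a few such totals may determine every value. If arbitrary groups can be observed, this is the setting of \textit{Compressed Sensing} \cite{CaT06}, whose Boolean counterpart is \textit{Group Testing}. Versions in which the groups must respect a graph are studied in \cite{XMT11,WXMT11,WXMT15} for sums and in \cite{HPWYC07,CKMS10,SW18} for Boolean tests.

Wang, Xu, Mallada and Tang \cite{WXMT11} compare $M^G_{k,n}$, the number of connected measurements needed on a graph $G$, with the unconstrained number $M^C_{k,n}$. If $G$ has an $r$-partition $N_1,\dots,N_r$ (Definition~\ref{def:rp} below), their Theorem~7 states that
\begin{equation}\label{eqn:old1}
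M^G_{k,n}\le \sum_{i=1}^r M^C_{k,|N_i|}+r=O(rk\log(n/k))+r.
\end{equation}
If $G$ is connected and has radius $R$, their Proposition~3 gives
\begin{equation}\label{eqn:old2}
M^G_{k,n}\le Rf(k,n)+R+1,
\end{equation}
where $f(k,n)$ is the size of any chosen unconstrained construction. These are the bounds for general graphs announced in their abstract, and we refer to them together as the main theorem.

The proof in \cite{WXMT11} has two parts. The first is a short reduction to complete graphs, in which each group of nodes receives a \textit{hub} that is measured separately and then subtracted. For (\ref{eqn:old2}), the groups come from an algorithm that repeatedly builds a spanning tree, deletes its leaves and rewires the graph. The second part, which carries most of the weight, is the estimate $M^C_{k,n}=O(k\log(n/k))$. It is quoted from work on random matrices and expanders \cite{CaT06,BGIKS08,XH07}. The journal version \cite{WXMT15} takes the same route. We replace both parts by arguments of a few lines.

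The contributions are as follows.

\noindent{\bf (1)} We prove the main theorem from first principles, with the additive terms $r$ and $R+1$ both reduced to $1$. The whole proof consists of Section~\ref{sec:complete} and the proofs of Theorems~\ref{thm:main} and~\ref{thm:radius}. Two bounds that need separate arguments in \cite{WXMT11} become special cases. (Section~\ref{sec:general})

\noindent{\bf (2)} We give a one-paragraph proof of the Markov chain theorem of \cite{WXMT11}. Its coefficient of $\log n$ drops from $2^{\Theta(k^2)}$ to $8k+4$. (Section~\ref{sec:ring4})

\noindent{\bf (3)} As a by-product, we show that the costs of radius and sparsity add rather than multiply. The main theorem does not depend on this. (Section~\ref{sec:radius} and Appendix)

Hubs, $r$-partitions and layer-by-layer recovery are due to \cite{WXMT11}. Harvey et al.\ \cite{HPWYC07} had earlier used disjoint spanning trees to keep Boolean tests connected. The count in Section~\ref{sec:complete} is the classical Gilbert--Varshamov argument \cite{Gilbert52,Varshamov57}. The use of parity-check matrices as real measurement matrices is also known \cite{BM11,DSV12}. What we add is the complement construction and the application of parity directly to random connected sets.

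Section~\ref{sec:model} fixes the notation.

\section{Model and Problem Formulation}\label{sec:model}

Let $G=(V,E)$ have node set $V=\{1,\dots,n\}$. A vector $\bfx\in\mathbb{R}^V$ is \textit{$k$-sparse} if at most $k$ of its entries are non-zero. The model of \cite{WXMT11} has two rules.

\noindent{\bf (A1)}: A set $S\subseteq V$ may be measured exactly when it induces a connected subgraph. We then call $S$ connected.

\noindent{\bf (A2)}: Measuring $S$ returns $\bfx(S)=\sum_{v\in S}x_v$.

A family of sets, fixed in advance, \textit{identifies} all $k$-sparse vectors if no two of them have the same sums over all its members. Equivalently, no non-zero $2k$-sparse vector has sum zero over every member.

The least size of such a family of connected sets is $M^G_{k,n}$. A \textit{design} on a set $N$ is a family of subsets of $N$, connected or not, that identifies all $k$-sparse vectors on $N$. Its least size is $M^C_{k,|N|}$, the value for the complete graph. Intersecting the members of a design with a subset of $N$ gives a design on that subset, so $M^C_{k,s}$ is non-decreasing in $s$.

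If $2k\ge n$, the measurements must have rank $n$, and measuring each node alone is optimal. We therefore assume $1\le k\le n/2$. Let $\cF$ be the family of non-empty subsets of $V$ with at most $2k$ elements. Clearly $|\cF|\le n^{2k}$. Moreover, $(2k/n)^{2k}\sum_{j\le 2k}\binom nj\le(1+2k/n)^n\le e^{2k}$, so
\begin{equation}\label{eqn:F}
|\cF|<\Big(\frac{en}{2k}\Big)^{2k}.
\end{equation}

\section{Sparse Recovery over Special Graphs}\label{sec:special}

We begin with the complete graph, where parity enters, and then treat the line, the ring and the four-neighbor ring. The last of these introduces the complement construction, which Section~\ref{sec:general} extends to general graphs.

\subsection{Complete graph}\label{sec:complete}

Say that $S$ \textit{detects} $T$ if $|S\cap T|$ is odd. The next lemma replaces the infinitely many sparse real vectors by the finite family $\cF$.

\begin{lemma}\label{lem:parity}
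If every $T\in\cF$ is detected by one of $S_1,\dots,S_m$, then these sets identify all $k$-sparse vectors.
\end{lemma}

\begin{proof}
Otherwise the equations $\bfz(S_1)=\dots=\bfz(S_m)=0$ have a non-zero solution supported within some set of $2k$ nodes. The coefficients are integers, so there is such a solution whose entries are integers with greatest common divisor $1$. Then $T=\{v: z_v\text{ is odd}\}$ lies in $\cF$, and $|S_i\cap T|\equiv\bfz(S_i)=0 \pmod 2$ for every $i$. This is a contradiction.
\end{proof}

A uniformly random subset of $V$ detects a given $T\in\cF$ with probability $1/2$. Hence $m$ independent random subsets leave some $T$ undetected with probability at most $|\cF|2^{-m}$. By (\ref{eqn:F}) and Lemma~\ref{lem:parity},
\begin{equation}\label{eqn:MC}
M^C_{k,n}\le\Big\lceil 2k\log_2\frac{en}{2k}\Big\rceil=O(k\log(n/k)).
\end{equation}
This is all that the main theorem needs. Bshouty and Mazzawi \cite{BM11} gain a further factor of order $\log k$ by working modulo larger primes.

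\subsection{Line and ring}\label{sec:line}

For completeness we include Theorem~1 of \cite{WXMT11}, which is independent of the main theorem. Put $t=\lceil n/(k+1)\rceil$ and measure the non-empty sets among $\{i,\dots,i+t-1\}\cap V$, $1\le i\le kt+1$.

\begin{theorem}\label{thm:line}
These measurements, at most $k\lceil\frac{n}{k+1}\rceil+1$ in number, identify all $k$-sparse vectors on the line or ring.
\end{theorem}

\begin{proof}
Let $\bfz\ne\mathbf 0$ have all these sums equal to zero, and pad it with zeros to length $(k+1)t$. Subtracting consecutive sums gives $z_{i+t}=z_i$. Thus $\bfz$ consists of $k+1$ copies of a non-zero block with sum zero, and has at least $2(k+1)$ non-zero entries.
\end{proof}

The periodicity that replaces the induction of \cite{WXMT11} was already used in \cite{WXMT15}, where the exact optimum for the line is found. We claim no novelty for it.

\subsection{Four-neighbor ring}\label{sec:ring4}

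In the graph $\mathcal{G}^4$, node $i$ is adjacent to $i\pm1$ and $i\pm2$ modulo $n$. If $W\subseteq V$ contains no two consecutive integers, then $V\setminus W$ is connected, since its successive elements differ by at most $2$.

Take a smallest design on the odd nodes and a smallest design on the even nodes. Measure $V$, and measure the \textbf{\textit{complement}} $V\setminus W$ of every member $W$ of either design. The identity
\begin{equation}\label{eqn:comp}
\bfx(W)=\bfx(V)-\bfx(V\setminus W)
\end{equation}
supplies all the sums that the two designs require. This proves Theorem~2 of \cite{WXMT11} with one measurement fewer.

\begin{theorem}\label{thm:ring4}
For $G=\mathcal{G}^4$, $M^G_{k,n}\le M^C_{k,\lfloor n/2\rfloor}+M^C_{k,\lceil n/2\rceil}+1$.
\end{theorem}

A second construction in \cite{WXMT11} uses a $0$-$1$ Markov chain $X_1,\dots,X_n$. It starts at $X_1=1$, follows every $0$ by a $1$, and follows every $1$ by a fair coin flip. One run gives the set $S=\{i:X_i=1\}$, which is connected by the observation above.

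\begin{theorem}\label{thm:markov}
The sets given by $m$ independent runs identify all $k$-sparse vectors with probability at least $1-|\cF|(3/4)^m$. This is at least $1-1/n$ when $m\ge(8k+4)\ln n$.
\end{theorem}

\begin{proof}
Fix $T\in\cF$ and let $j=\max T$. If $j=1$, every run detects $T$. Otherwise $X_{j-1}=1$ with probability at least $1/2$, because the chain starts at $1$ and moves to $1$ from either state with at least that probability. Given any history with $X_{j-1}=1$, the fair coin $X_j$ decides the parity of $|S\cap T|$. So each run detects $T$ with probability at least $1/4$. The union bound and Lemma~\ref{lem:parity} give the first claim. The second follows from $|\cF|\le n^{2k}$ and $3/4\le e^{-1/4}$.
\end{proof}

Theorem~3 of \cite{WXMT11} is proved by waiting for the rows of one particular invertible $2k\times2k$ matrix to appear. This takes $g(k)\log n$ runs with $g(k)=(2k+1)2^{4k^2+2k-1}/(2k-1)!$. By (\ref{eqn:F}), our proof needs only $O(k\log(n/k))$ runs. That order can also be deduced from the general small-ball theorem of Lecu\'e and Mendelson \cite[Theorem~D]{LM14}, which is proved using VC dimension and empirical processes.

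\section{Sparse Recovery over General Graphs}\label{sec:general}

We now prove the main theorem, with (\ref{eqn:old1}) in Section~\ref{sec:partition} and (\ref{eqn:old2}) in Section~\ref{sec:radius}. Throughout, $G$ is connected.

\subsection{Measurement Construction Based on Complements}\label{sec:partition}

\begin{defi}[\cite{WXMT11}]\label{def:rp}
A connected set $H$ is a \textbf{hub} for $N$ if each node of $N$ has a neighbor in $H$. A partition of $V$ into $N_1,\dots,N_r$ is an \textbf{$r$-partition} if $V\setminus N_i$ is a hub for $N_i$ for every $i$.
\end{defi}

Choose a smallest design $\cW_i$ on each $N_i$. Measure $V$, and measure $V\setminus W$ for every $W\in\cW_1\cup\dots\cup\cW_r$.

\begin{theorem}\label{thm:main}
If $N_1,\dots,N_r$ is an $r$-partition of $G$, then
\[
M^G_{k,n}\le 1+\sum_{i=1}^r M^C_{k,|N_i|}\le 1+r\Big\lceil 2k\log_2\frac{en}{2k}\Big\rceil .
\]
\end{theorem}

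\begin{proof}
For any $W\subseteq N_i$, including $W=\varnothing$, the set $V\setminus W$ consists of the hub $V\setminus N_i$ and some of its neighbors, so it is connected. By (\ref{eqn:comp}), the measurements give $\bfx(W)$ for all $W\in\cW_i$. These sums determine the restriction of $\bfx$ to $N_i$, which is $k$-sparse. The second inequality follows from $|N_i|\le n$ and (\ref{eqn:MC}).
\end{proof}

Since the overhead no longer depends on $r$, two further bounds of \cite{WXMT11} follow just by naming a partition. Applying (\ref{eqn:old1}) to the same partitions would give more measurements than those bounds allow.

\textit{The grid.} In the $\sqrt n\times\sqrt n$ grid with $\sqrt n$ even, take as parts the first row, the rest of the odd columns, and the rest of the even columns. Their complements are a rectangle and two combs, and each is a hub for its part. Hence
\[
M^G_{k,n}\le 2M^C_{k,(n-\sqrt n)/2}+M^C_{k,\sqrt n}+1,
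\]
which is one less than the bound in Theorem~5 of \cite{WXMT11}.

\textit{The four-neighbor ring with missing links.} Remove from $\mathcal{G}^4$ the link $(i-1,i+1)$ for each $i$ in a set $D$ of $h$ nodes. Take as parts the odd nodes outside $D$, the even nodes outside $D$, and the $h$ singletons of $D$. Each node in the first two parts is still bypassed by a link, and deleting a single node leaves the ring connected. So the complement of each part is a hub for it, and
\[
M^G_{k,n}\le 2M^C_{k,\lceil n/2\rceil}+h+1,
\]
which is one less than the upper bound in Theorem~4 of \cite{WXMT11}.

\subsection{Measurement Construction Based on the Radius}\label{sec:radius}

Fix a node $u$. Let $L_0=\{u\},L_1,\dots,L_h$ be the sets of nodes at distance $0,1,\dots,h$ from $u$, where $h$ is the largest distance. Put $B_i=L_0\cup\dots\cup L_i$. Measure $\{u\}$, and for $1\le i\le h$ measure $B_{i-1}\cup W$ for every $W$ in a smallest design on $L_i$.

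\begin{theorem}\label{thm:radius}
$M^G_{k,n}\le 1+\sum_{i=1}^h M^C_{k,|L_i|}$. In particular, if $G$ has radius $R$, then $M^G_{k,n}\le 1+RM^C_{k,n}\le 1+Rf(k,n)$.
\end{theorem}

\begin{proof}
The set $B_{i-1}\cup W$ contains a shortest path from each of its nodes to $u$, so it is connected. Once $\bfx$ is known on $B_{i-1}$, subtraction gives the sums $\bfx(W)$, and these determine $\bfx$ on $L_i$. For the second claim, choose $u$ with $h=R$.
\end{proof}

This completes the proof of the main theorem. The last construction is the tree approach of \cite[Theorem~6]{WXMT11} with a whole ball as the hub, and it is already remarked there that the tree approach attains (\ref{eqn:old2}). No graph reduction is needed.

Since $M^G_{k,n}\ge M^C_{k,n}$, both theorems are optimal up to a constant factor when $r$, respectively $R$, is bounded. Both constructions also accept arbitrary designs and compute their sums exactly. Explicit designs therefore give explicit measurements, and any decoder for the designs, such as $\ell_1$-minimization, carries over. Lemma~\ref{lem:parity} by itself gives identifiability, which is what defines $M^G_{k,n}$, and does not give a fast decoder.

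Parity also allows us to dispense with designs and handle all the layers at once. Take a breadth-first search tree of depth $R$. Mark each node other than the root independently with probability $1/(R+1)$, and delete the marked nodes together with their descendants. What remains is connected, and we call it a \textit{random subtree}.

\begin{theorem}\label{thm:additive}
Let $G$ have radius $R$, and let
\[
m\ge 45R\ln n+30k\ln\frac{en}{2k}.
\]
With probability at least $1-1/n$, the set $V$ and $m$ independent random subtrees identify all $k$-sparse vectors. Hence $M^G_{k,n}=O(R\log n+k\log(n/k))$.
\end{theorem}

The proof is in the Appendix. The closest results we know concern Boolean tests on links. Spang and Wootters \cite{SW18} use components of a randomly sparsified expander as tests, and Harvey et al.\ \cite{HPWYC07} locate one failed link in a tree of diameter $d$ with $O(d+\log^2 n)$ tests.

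\section{Conclusion}\label{sec:con}

The main theorem of \cite{WXMT11} follows from one subtraction and one union bound modulo $2$, with smaller overhead and explicit constants. We have not revisited the lower bounds, the hardness result, or the existence of $2$-partitions in random graphs from that paper. It remains to decide whether the random subtrees of Theorem~\ref{thm:additive} admit efficient, noise-tolerant decoding with the same number of measurements.

\appendix[Proof of Theorem~\ref{thm:additive}]

The set $V$ detects every $T$ of odd size. Fix $T$ with $|T|=2j\ge2$, and put $q=1/(R+1)$ and $s=\min(j,R)$. We first show that a random subtree $S$ satisfies
\begin{equation}\label{eqn:detect}
P(S\text{ detects }T)\ge\frac{s}{15R}.
\end{equation}

Let $D_v$ consist of $v$ and its descendants, and call $v$ \textit{odd} if $|D_v\cap T|$ is odd. The root is not odd. Each node of $T$ is odd or is the parent of an odd node, so there are at least $j$ odd nodes. Let $Q$ consist of the $s$ deepest odd nodes, with ties broken arbitrarily. Every odd descendant of a node of $Q$ then lies in $Q$.

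Condition on the marks outside $Q$. Let $S_0$ be the subtree obtained if no node of $Q$ is marked, and let $a=|Q\cap S_0|$. For $v\in Q\cap S_0$, the set $D_v\setminus S_0$ is a disjoint union of sets $D_w$, where each $w$ is a marked descendant of $v$ outside $Q$. No such $w$ is odd, so $|D_v\cap S_0\cap T|$ is odd. If $v$ is the only marked node of $Q$, then $S=S_0\setminus D_v$, and therefore $|S\cap T|$ and $|S_0\cap T|$ have opposite parities.

One parity thus has conditional probability at least $(1-q)^s$, and the other at least $aq(1-q)^{s-1}$. Since $aq\le Rq=1-q$, the second quantity is a lower bound for both. Each node of $Q$ lies in $S_0$ with probability at least $(1-q)^R$, so the mean of $a$ is at least $s(1-q)^R$. Averaging, and using $s\le R$ and $(1-q)^R\ge1/e$, we get
\[
P(S\text{ detects }T)\ge sq(1-q)^{2R}\ge\frac{s}{e^2(R+1)}\ge\frac{s}{15R}.
\]
This proves (\ref{eqn:detect}).

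If $j\le R$, all $m$ subtrees fail to detect $T$ with probability at most $e^{-mj/(15R)}\le n^{-3j}$. If $j>R$, this probability is at most $e^{-m/15}\le n^{-3}/|\cF|$, by (\ref{eqn:F}). Since $n\ge2$, the probability that some $T\in\cF$ is undetected is at most
\[
\sum_{j\ge1}\frac{n^{2j}}{(2j)!}\,n^{-3j}+n^{-3}
\le\frac{\cosh 1-1}{n}+\frac{1}{4n}<\frac1n .
\]
Lemma~\ref{lem:parity} completes the proof.

\begin{thebibliography}{99}

\bibitem{BGIKS08}
R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff, and M.~Strauss, ``Combining geometry and combinatorics: A unified approach to sparse signal recovery,'' arXiv:0804.4666, 2008.

\bibitem{BM11}
N.~H. Bshouty and H.~Mazzawi, ``On parity check $(0,1)$-matrix over $\mathbb{Z}_p$,'' in \emph{Proc. ACM-SIAM SODA}, 2011; ECCC TR09-067.

\bibitem{CaT06}
E.~Cand\`es and T.~Tao, ``Near-optimal signal recovery from random projections: Universal encoding strategies?'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~12, pp. 5406--5425, 2006.

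\bibitem{CKMS10}
M.~Cheraghchi, A.~Karbasi, S.~Mohajer, and V.~Saligrama, ``Graph-constrained group testing,'' arXiv:1001.1445, 2010.

\bibitem{DSV12}
A.~G. Dimakis, R.~Smarandache, and P.~O. Vontobel, ``LDPC codes for compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012; arXiv:1012.0602.

\bibitem{Gilbert52}
E.~N. Gilbert, ``A comparison of signalling alphabets,'' \emph{Bell Syst. Tech. J.}, vol.~31, pp. 504--522, 1952.

\bibitem{HPWYC07}
N.~Harvey, M.~P\u{a}tra\c{s}cu, Y.~Wen, S.~Yekhanin, and V.~Chan, ``Non-adaptive fault diagnosis for all-optical networks via combinatorial group testing on graphs,'' in \emph{Proc. IEEE INFOCOM}, 2007, pp. 697--705.

\bibitem{LM14}
G.~Lecu\'e and S.~Mendelson, ``Sparse recovery under weak moment assumptions,'' arXiv:1401.2188, 2014.

\bibitem{SW18}
B.~Spang and M.~Wootters, ``Unconstraining graph-constrained group testing,'' arXiv:1809.03589, 2018.

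\bibitem{Varshamov57}
R.~R. Varshamov, ``Estimate of the number of signals in error correcting codes,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~117, pp. 739--741, 1957.

\bibitem{WXMT11}
M.~Wang, W.~Xu, E.~Mallada, and A.~Tang, ``Sparse recovery with graph constraints: Fundamental limits and measurement construction,'' arXiv:1108.0443, 2011.

\bibitem{WXMT15}
M.~Wang, W.~Xu, E.~Mallada, and A.~Tang, ``Sparse recovery with graph constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~2, 2015; arXiv:1207.2829.

\bibitem{XH07}
W.~Xu and B.~Hassibi, ``Efficient compressive sensing with deterministic guarantees using expander graphs,'' in \emph{Proc. IEEE ITW}, 2007, pp. 414--419.

\bibitem{XMT11}
W.~Xu, E.~Mallada, and A.~Tang, ``Compressive sensing over graphs,'' in \emph{Proc. IEEE INFOCOM}, 2011; arXiv:1008.0919.

\end{thebibliography}

\end{document}
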